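# Exact Convergence Horizons for the Method of Successive Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Method of Successive Approximations (MSA) for optimal control is known to converge when a small-gain bound, built from the contraction rate of the dynamics and Lipschitz constants of the data, is less than one. We replace this sufficient condition by exact worst-case thresholds. Under the same Lipschitz hypotheses, MSA is a contraction in a weighted norm whenever the horizon is shorter than the escape time $T_1$ of a scalar Riccati equation. If the Lipschitz bounds also hold on a convex neighborhood of prescribed size around the trajectories, convergence persists up to a second escape time $T_*\ge T_1$, which can be infinite when $T_1$ is finite. In that setting MSA decreases the cost, converges linearly to a global minimizer, and Pontryagin's principle is sufficient for optimality. Neither convexity of the problem nor existence of a minimizer is assumed. Both thresholds have closed forms, and for every value of the constants, neither can be increased under its hypotheses.

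## I. Introduction

Few optimal control problems can be solved by hand. One of the oldest numerical strategies is to search for a control that satisfies Pontryagin's minimum principle (PMP). The simplest such method is the Method of Successive Approximations (MSA), or forward-backward sweep [2], [3]. It integrates the state forward, integrates the costate backward, and replaces the control by a pointwise minimizer of the Hamiltonian. More recently, it has served as a basis for training deep networks [4].

MSA can diverge. One response is to change the update, using penalty terms [4], [5] or mirror descent [6]. Another is to ask when the unmodified iteration works. McAsey, Mou, and Han [7] proved convergence under conditions on Lipschitz constants and the length of the horizon. The closest work to ours is by Smith and Bullo [1]. They showed that the adjoint of a contracting system contracts backward in time in the dual norm, and deduced a bound on the Lipschitz constant of one sweep. These conditions are only sufficient, so they leave open how long the horizon can be.

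This paper determines the worst-case horizon in two settings. In §III we introduce two Riccati escape times $T_1\le T_*$ and prove two-sided bounds on cost differences. In §IV we first show that, under the assumptions of [1], MSA is a contraction for $T<T_1$, with a better factor than in [1]. Our main result then goes past $T_1$. If the Lipschitz bounds hold with a prescribed margin around the trajectories, MSA converges linearly to a global minimizer for all $T<T_*$. The proof uses the cost as a Lyapunov function. We also give matching counterexamples for all values of the constants. In §V we compare the criteria on examples.

Several ingredients are borrowed. Dual contractivity comes from [1]. Weighted supremum norms are a classical way to find best intervals for two-point boundary value problems [8], and scalar Riccati equations are used to dominate forward-backward systems in [9]. Certifying optimality by a Riccati inequality is also classical, see Zeidan [10], and related global conditions on the Hamiltonian appear in [11]. The formula for the cost increment goes back to Rozonoer [12] and underlies the estimates in [4], [5]. To our knowledge, the exact thresholds for MSA are new, as is the fact that a Riccati certificate makes every unmodified sweep a descent step.

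## II. Preliminaries

### A. Norms and Contraction

States are measured in an arbitrary norm $\|\cdot\|$ on $\mathbb R^n$. Costates and gradients are measured in the dual norm $\|\cdot\|_\star$, and controls in a norm $\|\cdot\|_U$ on $\mathbb R^k$. For signals, $\|\cdot\|_{L^\infty}$ denotes the supremum over $[0,T]$.

The logarithmic norm is $\mu(A)=\lim_{\alpha\downarrow0}(\|I+\alpha A\|-1)/\alpha$. It is convex in $A$, and it equals the logarithmic norm of $A^{\mathsf T}$ in the dual norm [1]. If $\dot z=A(t)z+v(t)$ and $\mu(A(t))\le-c$, then Coppel's inequality [13] gives
$$\|z(t)\|\le e^{-ct}\|z(0)\|+\int_0^te^{-c(t-\tau)}\|v(\tau)\|\,d\tau .$$

### B. Optimal Control

Let $U\subset\mathbb R^k$ be compact with diameter $d>0$, and let $\mathcal U$ be the set of measurable maps $[0,T]\to U$.

**Problem 1.** Minimize over $u\in\mathcal U$
$$J[u]=\int_0^T\phi(t,x,u)\,dt+\psi(x(T)),\qquad \dot x=f(t,x,u),\quad x(0)=x_0, \tag{1}$$
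where $f,\phi,\psi$ and their $x$-derivatives are continuous.

We write $J^*=\inf J$ and usually suppress the argument $t$. The Hamiltonian is $H(x,\lambda,u)=\lambda^{\mathsf T}f(x,u)+\phi(x,u)$. The costate of $u$ solves
$$-\dot\lambda=H_x(x,\lambda,u),\qquad\lambda(T)=\psi_x(x(T)). \tag{2}$$
A control *satisfies PMP* if $u(t)$ minimizes $H(x(t),\lambda(t),\cdot)$ over $U$ for almost every $t$. Every optimal control does so [14].

**Assumption 1 (Contraction rate).** There is $c\in\mathbb R$ with $\mu(D_xf)\le-c$ on $[0,T]\times\mathbb R^n\times U$.

The contracting case is $c>0$, but we allow any sign. Let $X,\Lambda\subseteq\mathbb R^n$ be any sets containing all values of the states and costates, respectively, generated by $\mathcal U$.

**Assumption 2 (Lipschitz data).** On $[0,T]\times X\times\Lambda\times U$, uniformly in the other arguments, $f$ is $\beta$-Lipschitz in $u$, the gradient $H_x$ is $q$-Lipschitz in $x$ and $s$-Lipschitz in $u$, and $\psi_x$ is $g$-Lipschitz.

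### C. Method of Successive Approximations

**Assumption 3 (Lipschitz minimizer).** There is a continuous map $h(t,x,\lambda)\in\operatorname{argmin}_{u\in U}H(t,x,\lambda,u)$ on $[0,T]\times X\times\Lambda$ that is uniformly $a$-Lipschitz in $x$ and $b$-Lipschitz in $\lambda$.

The constants are upper bounds, so we take $\beta,b>0$. The MSA operator and its iterates are
$$\operatorname{MSA}(u)(t)=h(t,x(t),\lambda(t)),\qquad u^{(i+1)}=\operatorname{MSA}(u^{(i)}),$$
where $x,\lambda$ are the state and costate of $u$.

The hypotheses of [1] imply Assumptions 1–3 with $c>0$ and, in the notation used there,
$$\beta=\ell_{f,u},\quad q=\ell_{\phi_x,x}+\ell_{f_x,x},\quad s=\ell_{\phi_x,u}+\ell_{f_x,u},\quad g=\ell_{\psi_x,x},\quad a=\ell_{h,x},\quad b=\ell_{h,\lambda}.$$
The main theorem of [1] bounds the Lipschitz constant of MSA in the supremum norm by
$$\bar\rho=(a\beta+bs+b\beta g)\,\kappa+b\beta q\,\kappa^2,\qquad\kappa=\frac{1-e^{-cT}}{c}, \tag{3}$$
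and concludes convergence when $\bar\rho<1$.

For two controls $u,\bar u$ with trajectories $(x,\lambda)$ and $(\bar x,\bar\lambda)$, we write
$$\delta=\bar x-x,\qquad\eta=\bar\lambda-\lambda,\qquad\sigma=H_x(x,\lambda,\bar u)-H_x(x,\lambda,u).$$
The next lemma restates the basic estimates of [1] in the form we need.

**Lemma 1 (Grönwall comparison).** Under Assumptions 1 and 2,
$$\|\delta(t)\|\le\int_0^te^{-c(t-\tau)}\|f(x,\bar u)-f(x,u)\|\,d\tau, \tag{4}$$
$$\|\eta(t)\|_\star\le ge^{-c(T-t)}\|\delta(T)\|+\int_t^Te^{-c(\tau-t)}\big(q\|\delta\|+\|\sigma\|_\star\big)\,d\tau. \tag{5}$$

## III. Riccati Comparison

### A. Two Escape Times

Let $F(p)=\alpha_2p^2+2\alpha_1p+\alpha_0$ with $\alpha_2>0$ and $\alpha_0\ge0$. The solution of $\dot p=F(p)$, $p(0)=g$, is nonnegative. Let $\operatorname{esc}(F)\in(0,\infty]$ be its escape time. Put $z=\alpha_2g+\alpha_1$ and $\Delta=\alpha_1^2-\alpha_2\alpha_0$. The variable $y=\alpha_2p+\alpha_1$ solves $\dot y=y^2-\Delta$, so
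$$\operatorname{esc}(F)=\begin{cases}\dfrac1{\sqrt{-\Delta}}\Big(\dfrac\pi2-\arctan\dfrac z{\sqrt{-\Delta}}\Big),&\Delta<0,\\[2mm]\dfrac1{\sqrt\Delta}\operatorname{artanh}\dfrac{\sqrt\Delta}z,&\Delta\ge0,\ z>\sqrt\Delta,\\[2mm]\infty,&\Delta\ge0,\ z\le\sqrt\Delta.\end{cases} \tag{6}$$
The middle entry is read as $1/z$ when $\Delta=0$.

Define
$$m=\min\{a\beta,\,bs\},\qquad Q(\xi,\nu)=as\,\xi^2+2m\,\xi\nu+b\beta\,\nu^2 .$$
The form $Q$ is positive semidefinite, since $m^2\le as\cdot b\beta$. For $r>0$, set
$$F_r(p)=q-2cp+\frac{(a+bp)(s+\beta p)}r,\qquad F_*(p)=q-2cp+Q(1,p), \tag{7}$$
$$T_r=\operatorname{esc}(F_r),\qquad T_*=\operatorname{esc}(F_*),\qquad\rho=\inf\{r>0:T<T_r\}.$$
Since $F_1(p)-F_*(p)=|a\beta-bs|\,p$, we have $T_1\le T_*$. We call the constants *balanced* if $a\beta=bs$. In that case $T_1=T_*$.

**Lemma 2 (Properties of escape times).**

(i) The number $\rho$ is finite, and $T<T_r$ if and only if $r>\rho$. In particular, $\rho<1$ if and only if $T<T_1$.

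(ii) Suppose $t_0=T-\operatorname{esc}(F)\ge0$ and $\gamma_1+\gamma_2=2\alpha_1$. Then
$$\dot\xi=\gamma_1\xi+\alpha_2\nu,\qquad-\dot\nu=\gamma_2\nu+\alpha_0\xi \tag{8}$$
has a nonnegative solution on $[t_0,T]$ with $\xi(t_0)=0<\nu(t_0)$ and $\nu(T)=g\xi(T)$.

### B. Bounds on the Hamiltonian and the Cost

To pass from $T_1$ to $T_*$, we evaluate the Hamiltonian at shifted costates. This needs room around the trajectories.

**Assumption 4 (Margin).** The set $X$ is convex and, for some $d_X>0$, contains the closed ball of radius $d_X$ about every state value. Some convex set $\Lambda^+\supseteq\Lambda$ contains the closed ball of radius $2d/b$ about every costate value. Assumption 3 and the bound with constant $s$ hold with $\Lambda^+$ in place of $\Lambda$.

The bound with constant $q$ is still needed only on $\Lambda$. Assumption 4 is automatic if all bounds are global in $x$ and those with constants $a,b,s$ are global in $\lambda$.

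**Lemma 3 (Loss from an outdated minimizer).** Under Assumptions 2–4, for all $t$, all $x,y\in X$, all $\lambda,\lambda'\in\Lambda^+$, and all $u\in U$,
$$H\big(y,\lambda',h(x,\lambda)\big)-H(y,\lambda',u)\le\tfrac12Q\big(\|y-x\|,\|\lambda'-\lambda\|_\star\big).$$

This lemma is the source of the minimum in $m$. The loss is a scalar function of $(y,\lambda')$, so we may integrate its gradient along whichever of two paths gives the smaller bound.

A *certificate* is a pair $(P,\epsilon)$, with $\epsilon>0$ and $P:[0,T]\to(0,\infty)$ continuously differentiable, such that
$$-\dot P\ge q+\epsilon-2cP+(1+\epsilon)Q(1,P),\qquad P(T)\ge g+\epsilon. \tag{9}$$
A certificate exists when $T<T_*$. Indeed, the equality version of (9) has a solution on $[0,T]$ for $\epsilon=0$. By continuous dependence it has one for small $\epsilon>0$, and that solution is positive. Given a certificate, put
$$N(\delta)=\|\delta(T)\|^2+\int_0^T\|\delta\|^2dt,\qquad E(\delta)=\frac\epsilon2N(\delta)+\frac{1+\epsilon}2\int_0^TQ(1,P)\|\delta\|^2dt .$$

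**Lemma 4 (Two-sided cost comparison).** Let Assumptions 1–4 hold and let $(P,\epsilon)$ be a certificate. For all $u,\bar u\in\mathcal U$, there is a measurable signal $\pi$ with $\|\pi(t)\|_\star=P(t)\|\delta(t)\|\le2d/b$ such that
$$J[\bar u]-J[u]\le\int_0^T\big[H(\bar x,\lambda+\pi,\bar u)-H(\bar x,\lambda+\pi,u)\big]dt-E(\delta), \tag{10}$$
$$J[\bar u]-J[u]\ge\int_0^T\big[H(\bar x,\lambda-\pi,\bar u)-H(\bar x,\lambda-\pi,u)\big]dt+E(\delta). \tag{11}$$

## IV. Applications to MSA

Our first theorem needs no margin.

**Theorem 5 (Contractivity of MSA).** Let Assumptions 1–3 hold.

(i) For each $r>\rho$, there is a continuous weight $w:[0,T]\to(0,\infty)$ such that MSA is $r$-Lipschitz in the norm $\|u\|_w=\sup_t\|u(t)\|_U/w(t)$.

(ii) If $T<T_1$, then MSA has a unique fixed point $\hat u$. For each $r\in(\rho,1)$, its weight $w$, and every initial guess,
$$\|u^{(i)}-\hat u\|_w\le\frac{r^i}{1-r}\,\|u^{(1)}-u^{(0)}\|_w .$$

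(iii) If $c>0$, then $\rho<\bar\rho$ unless both are zero.

Thus Theorem 5 applies whenever the criterion of [1] does, and it gives a better rate. The next theorem is our main result.

**Theorem 6 (Descent and global optimality).** Let Assumptions 1–4 hold and let $T<T_*$.

(i) MSA has a unique fixed point $\hat u$, and $J[\hat u]=J^*$.

(ii) There are $\theta\in(0,1)$ and $C>0$ such that, for every initial guess,
$$J[u^{(i+1)}]-J^*\le\theta\,\big(J[u^{(i)}]-J^*\big)\qquad(i\ge0),$$
$$\|u^{(i)}-\hat u\|_{L^\infty}^2\le C\,\theta^i\big(J[u^{(0)}]-J^*\big)\qquad(i\ge2).$$

(iii) A control is optimal if and only if it satisfies PMP, and all optimal controls have the same state trajectory. If $H$ has a unique minimizer at each point of $[0,T]\times X\times\Lambda$, then $\hat u$ is the only optimal control, up to null sets.

(iv) If $c>0$ and $F_*(p)<0$ for some $p>g$, then $T_*=\infty$. In this case $\theta$ and $C$ can be chosen to depend only on $c,\beta,q,s,g,a,b,d,d_X$, and not on $T$.

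The sufficiency result in [1] assumes that an optimal control exists and that the Hamiltonian has unique minimizers. With the margin, existence becomes a conclusion, and PMP is sufficient even when there are ties.

**Theorem 7 (Sharpness).** Fix any $c\in\mathbb R$, $\beta,b>0$, $a,s,q,g\ge0$, and $T>0$.

(i) Some problem satisfies Assumptions 1–3 with these constants, has the fixed point $0$, and has an initial guess with the following property. If $T\ge T_1$, the iterates do not converge. If $T<T_1$, then $\|u^{(i)}\|_{L^\infty}\ge\rho^i$ for all $i\ge1$.

(ii) If $T\ge T_*$, some problem satisfies Assumptions 1–4 with these constants, yet MSA fails to converge from some initial guess. This problem is linear-quadratic with box constraints, has $n=1$ and $k\le2$, and has unique Hamiltonian minimizers.

(iii) If $T>T_*$, some problem of the type in (ii), again satisfying Assumptions 1–4 with these constants, has a nonoptimal control that satisfies PMP.

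For balanced constants, the construction in (ii) also proves (i). For unbalanced constants, our example for (i) is degenerate: $X$ and $\Lambda$ have empty interior, and every control value minimizes the Hamiltonian on them. By Theorem 6, any nonconvergent example with $T_1\le T<T_*$ must violate Assumption 4.

## V. Examples

### A. Comparing the Thresholds

With only a terminal coupling ($a=s=q=0$) and $c>0$, the criterion $\bar\rho<1$ covers all horizons exactly when $b\beta g\le c$. By (6), $T_1=\infty$ exactly when $b\beta g\le2c$.

With only a running coupling ($a=s=g=0$, $q>0$) and $c\downarrow0$, the criterion $\bar\rho<1$ becomes $T<(b\beta q)^{-1/2}$. The exact horizon is $\pi/2$ times as long.

For an unbalanced case, take $c=\beta=b=1$, $a=4$, $s=0.05$, and $q=g=0$. Then $F_1(p)=p^2+2.05p+0.2$ and $F_*(p)=p^2-1.9p+0.2$. The criterion of [1] stops at $T\approx0.28$, whereas $T_1\approx1.60$ and $T_*=\infty$.

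### B. A Nonlinear Circuit

Consider the circuit studied in [1], with the resistor characteristic $\chi(v)=2v+\tanh2v$:
$$\dot x_1=-\chi(x_1)+x_2,\qquad11\,\dot x_2=-x_1-20x_2+u,\qquad x(0)=0,\quad|u|\le2 .$$
The costs are $\phi=u^2/2$ and $\psi=\frac\gamma2\|x-x^*\|_2^2$, with $x^*=(0.1,\chi(0.1))$. In the $\ell_\infty$ norm we have $c=1$, $\beta=b=1/11$, and $a=s=0$. From $\ell_\infty$ to $\ell_1$, the map $\psi_x$ has Lipschitz constant $g=2\gamma$. We use this value in both criteria, in place of the value $\gamma$ used in [1].

By (4), $\|x(t)\|_\infty\le2\kappa/11$. Hence $\Lambda$ can be the $\ell_1$ ball of radius $\gamma(\|x^*\|_1+4\kappa/11)$. Since $\sup|\chi''|=16/(3\sqrt3)$, we may take
$$q=\frac{16\gamma}{3\sqrt3}\Big(\|x^*\|_1+\frac{4\kappa}{11}\Big)\le2.652\,\gamma .$$
Assumption 4 holds with $X=\Lambda^+=\mathbb R^2$.

Let $\gamma=45$. Then $\bar\rho<1$ requires $T<1.30$. With the horizon-independent value $q=2.652\gamma$, however, $F_*(121)=q-121<0$ and $121>g=90$. By Theorem 6, MSA converges to the unique optimal control on every horizon, at a rate independent of the horizon.

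## VI. Conclusions

Under Lipschitz bounds on arbitrary sets containing the trajectories, the exact worst-case horizon for MSA is $T_1$, and below it the exact worst-case rate is $\rho$. When the bounds hold with the margin of Assumption 4, the exact horizon is $T_*$, and below it MSA finds a global minimizer.

Two questions remain open. For unbalanced constants and a positive margin smaller than that of Assumption 4, we know only that the threshold lies in $[T_1,T_*]$. We also do not claim that the rate $\theta$ in Theorem 6 is optimal.

## Appendix: Proofs

### A. Proof of Lemma 1

We have $\dot\delta=A\delta+f(x,\bar u)-f(x,u)$, where $A=\int_0^1D_xf(x+\alpha\delta,\bar u)\,d\alpha$ satisfies $\mu(A)\le-c$. Coppel's inequality gives (4). Next,
$$-\dot\eta=D_xf(\bar x,\bar u)^{\mathsf T}\eta+\big[H_x(\bar x,\lambda,\bar u)-H_x(x,\lambda,\bar u)\big]+\sigma,$$
and $\|\eta(T)\|_\star\le g\|\delta(T)\|$. Coppel's inequality in the dual norm and in reversed time gives (5). ∎

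### B. Proof of Lemma 2

(i) For $p\ge0$, the value $F_r(p)$ is nonincreasing in $r$. By comparison, the set $\{r>0:T<T_r\}$ is therefore upward closed. It is open by continuous dependence on $1/r$. It is nonempty for the same reason, because the equation is linear at $1/r=0$. Hence it equals $(\rho,\infty)$.

(ii) On $(t_0,T]$, let $P(t)=p(T-t)$. Solve $\dot\xi=(\gamma_1+\alpha_2P)\xi$ with $\xi(T)=1$, and put $\nu=P\xi$. Then $\xi>0$, $\nu\ge0$, and (8) holds. As a nonzero solution of a constant-coefficient linear system, $(\xi,\nu)$ extends to $t_0$ with a finite nonzero value. Since $P(t)\to\infty$ as $t\downarrow t_0$, we get $\xi(t_0)=0<\nu(t_0)$. ∎

### C. Proof of Lemma 3

Fix $t$ and let $v=h(x,\lambda)$. For $\zeta\in X\times\Lambda^+$, define $\mathcal H(\zeta)=H(\zeta,h(\zeta))$ and $\Gamma(\zeta)=H(\zeta,v)-\mathcal H(\zeta)$. Then $\Gamma(x,\lambda)=0$, and it suffices to bound $\Gamma(y,\lambda')$.

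By minimality,
$$H(\zeta',h(\zeta'))-H(\zeta,h(\zeta'))\le\mathcal H(\zeta')-\mathcal H(\zeta)\le H(\zeta',h(\zeta))-H(\zeta,h(\zeta)).$$
The maps $h$, $H_x$, and $f$ are continuous. Hence $\mathcal H$ is continuously differentiable along segments, with derivative given by $(H_x,f)$ evaluated at $h(\zeta)$. Consequently, the derivative of $\Gamma$ at $\zeta$ is at most $s\|v-h(\zeta)\|_U$ in a unit state direction, and at most $\beta\|v-h(\zeta)\|_U$ in a unit costate direction.

Let $\xi=\|y-x\|$ and $\nu=\|\lambda'-\lambda\|_\star$. Moving first the state and then the costate gives
$$\Gamma(y,\lambda')\le\int_0^\xi sa\tau\,d\tau+\int_0^\nu\beta(a\xi+b\tau)\,d\tau=\tfrac12as\,\xi^2+a\beta\,\xi\nu+\tfrac12b\beta\,\nu^2 .$$
Moving them in the opposite order gives
$$\Gamma(y,\lambda')\le\int_0^\nu\beta b\tau\,d\tau+\int_0^\xi s(a\tau+b\nu)\,d\tau=\tfrac12as\,\xi^2+bs\,\xi\nu+\tfrac12b\beta\,\nu^2 .$$
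The smaller of the two bounds is $\frac12Q(\xi,\nu)$. ∎

### D. Proof of Lemma 4

Integrating $\frac d{dt}(\lambda^{\mathsf T}\delta)$ and using (2) gives the increment formula
$$J[\bar u]-J[u]=\int_0^T\big[H(\bar x,\lambda,\bar u)-H(x,\lambda,u)-H_x(x,\lambda,u)^{\mathsf T}\delta\big]dt+R_T, \tag{12}$$
where $R_T=\psi(\bar x(T))-\psi(x(T))-\psi_x(x(T))^{\mathsf T}\delta(T)$. Since $X$ is convex, Taylor's formula gives $|R_T|\le\frac g2\|\delta(T)\|^2$ and
$$J[\bar u]-J[u]=\int_0^T\big[H(\bar x,\lambda,\bar u)-H(\bar x,\lambda,u)\big]dt+R,\qquad|R|\le\frac g2\|\delta(T)\|^2+\frac q2\int_0^T\|\delta\|^2dt. \tag{13}$$

Let $j(t)$ be the subgradient of $\frac12\|\cdot\|^2$ at $\delta(t)$ with least Euclidean norm. It is measurable and satisfies $\|j\|_\star=\|\delta\|$ and $j^{\mathsf T}\delta=\|\delta\|^2$. Set $\pi=Pj$.

The function $\tau\mapsto\frac12\|\delta(\tau)\|^2-j(t)^{\mathsf T}\delta(\tau)$ is minimal at $\tau=t$. Hence $\frac d{dt}\frac12\|\delta\|^2=j^{\mathsf T}\dot\delta$ almost everywhere. For any matrix $A$, the inequality $j^{\mathsf T}(I+\alpha A)\delta\le\|I+\alpha A\|\|\delta\|^2$ implies $j^{\mathsf T}A\delta\le\mu(A)\|\delta\|^2$. Applied to an averaged Jacobian, this gives $j^{\mathsf T}(f(\bar x,u)-f(x,u))\le-c\|\delta\|^2$. Therefore
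$$\frac d{dt}\,\tfrac12P\|\delta\|^2\le\tfrac12(\dot P-2cP)\|\delta\|^2+\pi^{\mathsf T}\big(f(\bar x,\bar u)-f(\bar x,u)\big).$$
Integrating, and using $\delta(0)=0$ and (9), we obtain
$$|R|+E(\delta)\le\int_0^T\pi^{\mathsf T}\big(f(\bar x,\bar u)-f(\bar x,u)\big)dt .$$
Since $H$ is affine in $\lambda$, substitution in (13) gives (10) and (11).

It remains to bound $\pi$. By (9), $-\dot P\ge-2cP+b\beta P^2$. Thus $Z=1/P$ satisfies $\dot Z\ge-2cZ+b\beta$ and $Z(0)>0$, so $Z(t)\ge b\beta\int_0^te^{-2c\tau}d\tau$. By (4), $\|\delta(t)\|\le\beta d\int_0^te^{-c\tau}d\tau$. It follows that
$$P(t)\|\delta(t)\|\le\frac db\cdot\frac2{1+e^{-ct}}\le\frac{2d}b.\qquad∎$$

### E. Proof of Theorem 5

For a bounded measurable scalar function $w$, define $Kw=a\xi+b\nu$, where
$$\dot\xi=-c\xi+\beta w,\qquad-\dot\nu=-c\nu+q\xi+sw, \tag{14}$$
with $\xi(0)=0$ and $\nu(T)=g\xi(T)$. The operator $K$ is linear and order preserving. Lemma 1 and Assumptions 2 and 3 give
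$$\|\operatorname{MSA}(\bar u)(t)-\operatorname{MSA}(u)(t)\|_U\le\big(K\|\bar u-u\|_U\big)(t).$$
For (i), it therefore suffices to find a continuous $w>0$ with $Kw\le rw$.

Let $r>\rho$. For small $\epsilon>0$, the equation $-\dot P=F_r(P)$ with $P(T)=g+\epsilon$ has a positive solution on $[0,T]$. Define
$$\xi(t)=\exp\int_0^t\Big(\frac{\beta(a+bP)}r-c\Big)d\tau,\qquad\nu=P\xi,\qquad w=\frac{(a+bP)\,\xi}r>0 .$$
Differentiation shows that (14) holds. The boundary values satisfy $\xi(0)>0$ and $\nu(T)>g\xi(T)$, so this pair dominates the pair that defines $Kw$. Hence $Kw\le a\xi+b\nu=rw$, which proves (i). Statement (ii) follows from Lemma 2(i) and Banach's fixed point theorem, since $\mathcal U$ is complete in $\|\cdot\|_w$.

For (iii), we may assume $\rho>0$. We first make a construction that is valid for every $c$. By Lemma 2(i), $t_0=T-T_\rho\ge0$. Apply Lemma 2(ii) to $F_\rho$, with $\gamma_1=a\beta/\rho-c$ and $\gamma_2=bs/\rho-c$. Put $w_0=(a\xi+b\nu)/\rho$ on $[t_0,T]$ and $w_0=0$ before $t_0$. On $[t_0,T]$, system (8) is exactly (14) with $w=w_0$. After rescaling,
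$$w_0\ge0,\qquad\max w_0=1,\qquad Kw_0\ge\rho w_0,\quad\text{with equality on }[t_0,T]. \tag{15}$$

Now let $c>0$. Write $Vw(t)=\int_0^te^{-c(t-\tau)}w\,d\tau$ and $V^*w(t)=\int_t^Te^{-c(\tau-t)}w\,d\tau$. Then
$$Kw_0(t)=a\beta\,Vw_0(t)+bs\,V^*w_0(t)+b\beta g\,e^{-c(T-t)}Vw_0(T)+b\beta q\,V^*Vw_0(t).$$
The four functions multiplying the constants are at most $\kappa,\kappa,\kappa,\kappa^2$. Evaluating at a maximum point of $w_0$ gives $\rho\le\bar\rho$.

Equality would require one of the four bounds to be attained, which forces $w_0\equiv1$. Then $t=T/2$ would be a maximum point. None of the four bounds is attained there, so $\rho<\bar\rho$. ∎

### F. Proof of Theorem 6

Fix a certificate $(P,\epsilon)$. Let $u\in\mathcal U$ and $\bar u=\operatorname{MSA}(u)$, and put
$$G=J[u]-J[\bar u],\qquad D(t)=H(x,\lambda,u)-H(x,\lambda,\bar u)\ge0 .$$
Below, $C_1,C_2,\dots$ are positive constants independent of $u$.

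*Step 1: descent.* We have $\bar u=h(x,\lambda)$ and $\lambda+\pi\in\Lambda^+$. By Lemma 3, the integrand in (10) is at most $\frac12Q(1,P)\|\delta\|^2$. Hence
$$G\ge\tfrac\epsilon2N(\delta). \tag{16}$$

*Step 2: the decrease controls the costate.* Let $\|y\|\le d_X$. Apply Lemma 3 at the point $(x+y,\lambda)$, and expand both Hamiltonians about $x$ by Taylor's formula. This gives
$$-D+\sigma^{\mathsf T}y-q\|y\|^2\le\tfrac12as\|y\|^2 .$$
Put $M=1+2q+as+sd/d_X$. Since $\|\sigma\|_\star\le sd$, we may choose $y$ with $\|y\|=\|\sigma\|_\star/M$ and $\sigma^{\mathsf T}y=\|\sigma\|_\star^2/M$. We obtain
$$\|\sigma\|_\star^2\le2MD. \tag{17}$$
Expanding $H(\bar x,\lambda,\bar u)$ about $x$ in (12) gives
$$-G\le\int_0^T\big(-D+\sigma^{\mathsf T}\delta\big)dt+\tfrac12(q+g)N(\delta).$$
By (17), $\sigma^{\mathsf T}\delta\le\frac12D+M\|\delta\|^2$. Together with (16), this yields
$$\int_0^TD\,dt\le2G+(2M+q+g)N(\delta)\le C_1G .$$
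Thus $N(\delta)$ and $\|\sigma\|_{L^2}^2$ are both bounded by multiples of $G$. Young's convolution inequality applied to (5) now gives
$$\|\eta\|_{L^2}^2+\|\eta\|_{L^\infty}^2\le C_2G. \tag{18}$$

*Step 3: the decrease controls suboptimality.* Let $\tilde u\in\mathcal U$ have state $\tilde x$, and put $\tilde\delta=\tilde x-\bar x$. Apply (11) with $(\bar u,\tilde u)$ in place of $(u,\bar u)$, and call the resulting shift $\tilde\pi$. Since $\bar u=h(x,\lambda)$, Lemma 3 gives
$$\begin{aligned}H(\tilde x,\bar\lambda-\tilde\pi,\bar u)-H(\tilde x,\bar\lambda-\tilde\pi,\tilde u)&\le\tfrac12Q\big(\|\tilde\delta\|+\|\delta\|,\ P\|\tilde\delta\|+\|\eta\|_\star\big)\\&\le\tfrac{1+\epsilon}2Q(1,P)\|\tilde\delta\|^2+\tfrac{1+1/\epsilon}2Q\big(\|\delta\|,\|\eta\|_\star\big).\end{aligned}$$
The first line uses that $Q$ has nonnegative coefficients, and the second that it is positive semidefinite. The first term on the right is absorbed by $E(\tilde\delta)$, so
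$$J[\tilde u]\ge J[\bar u]+\tfrac\epsilon2N(\tilde\delta)-\tfrac{1+1/\epsilon}2\int_0^TQ\big(\|\delta\|,\|\eta\|_\star\big)dt. \tag{19}$$
Taking the infimum over $\tilde u$ and using (16) and (18), we find that $J^*$ is finite and
$$J[\bar u]-J^*\le C_3G. \tag{20}$$

*Step 4: convergence.* Let $e_i=J[u^{(i)}]-J^*$. By (20), $e_{i+1}\le C_3(e_i-e_{i+1})$. Hence $e_{i+1}\le\theta e_i$ with $\theta=C_3/(1+C_3)$.

Let $\delta_i,\eta_i$ belong to the pair $(u^{(i)},u^{(i+1)})$. At every time,
$$\|u^{(i+2)}-u^{(i+1)}\|_U\le a\|\delta_i\|+b\|\eta_i\|_\star. \tag{21}$$
By (16), (18), and (21), $\|u^{(i+2)}-u^{(i+1)}\|_{L^2}^2\le C_4e_i$. Then (4) gives $\|\delta_{i+1}\|_{L^\infty}^2\le C_5e_i$, while (18) gives $\|\eta_{i+1}\|_{L^\infty}^2\le C_2e_i$. Using (21) once more,
$$\|u^{(i+3)}-u^{(i+2)}\|_{L^\infty}^2\le C_6\,\theta^ie_0 .$$
The iterates therefore converge uniformly to some $\hat u\in\mathcal U$. Summing the geometric series gives the second bound in (ii). The limit is a fixed point, since MSA is continuous by Theorem 5(i).

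For any fixed point $\hat u$ with state $\hat x$, inequality (19) reads
$$J[\tilde u]\ge J[\hat u]+\tfrac\epsilon2N(\tilde x-\hat x)\qquad\text{for all }\tilde u\in\mathcal U.$$
So every fixed point is optimal, and all optimal controls share one state. For two fixed points we thus have $\delta=0$, and (5) gives $\|\eta(t)\|_\star\le bs\int_t^Te^{-c(\tau-t)}\|\eta\|_\star\,d\tau$. Grönwall's inequality yields $\eta=0$, so the two fixed points coincide. This proves (i) and (ii).

*Step 5: sufficiency.* Suppose $u$ satisfies PMP, so that $D=0$ almost everywhere. At such times, Lemma 3 at $(x,\lambda+y)$ gives
$$y^{\mathsf T}\big(f(x,\bar u)-f(x,u)\big)\le\tfrac12b\beta\|y\|_\star^2$$
for all small $y$. Hence $f(x,\bar u)=f(x,u)$ almost everywhere, and $\delta=0$ by (4). Then (12) gives $G=0$, and (20) gives $J[u]=J[\bar u]=J^*$. The converse is the necessity of PMP.

If minimizers are unique, an optimal $u$ equals $\bar u$ almost everywhere. Then $\bar u$ is a fixed point, so $\bar u=\hat u$. This proves (iii).

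*Step 6: uniformity.* If $F_*(\bar p)<0$ for some $\bar p>g$, the solution starting at $g$ stays below $\bar p$. Hence $T_*=\infty$. The constant function $P\equiv\bar p$ satisfies (9) for some $\epsilon>0$ independent of $T$. Otherwise, $T$ enters the constants only through the $L^1$, $L^2$, and $L^\infty$ norms of $e^{-ct}$ on $[0,T]$. For $c>0$, these are at most $1/c$, $(2c)^{-1/2}$, and $1$. This proves (iv). ∎

### G. Proof of Theorem 7

Let $\operatorname{sat}$ denote coordinatewise clipping to $[-1,1]$. We use the following observation twice. Suppose $\operatorname{MSA}(u)=-\operatorname{sat}(Lu)$ with $L$ linear and order preserving. Suppose also that $0\le w\le1$ and $Lw\ge rw$ for some $r>0$. Starting from $u^{(0)}=w$, induction gives
$$(-1)^iu^{(i)}\ge\min\{r,1\}^i\,w. \tag{22}$$
If $r\ge1$ and $w$ is nonzero on a set of positive measure, the iterates oscillate and do not converge.

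(i) Take $n=2$ with the Euclidean norm, $U=[-1,1]$, $x_0=0$, and
$$f=(-cx_1+\beta u,\ -cx_2),\qquad\phi=x_2(qx_1+su),\qquad\psi=gx_1x_2 .$$
Assumptions 1 and 2 hold. Every control gives $x_2\equiv0$ and $\lambda_1\equiv0$, and $(x_1,\lambda_2)$ is the pair $(\xi,\nu)$ that defines $Ku$. We may therefore take bounded segments $X\subset\mathbb R\times\{0\}$ and $\Lambda\subset\{0\}\times\mathbb R$.

On these sets $H\equiv0$, so $h=-\operatorname{sat}(ax_1+b\lambda_2)$ satisfies Assumption 3. Then $\operatorname{MSA}(u)=-\operatorname{sat}(Ku)$. If $\rho>0$, the claim follows from (15), (22), and Lemma 2(i). If $\rho=0$, it is trivial.

(ii) If $s>0$, put
$$\omega_1=\min\{a/s,\ b/\beta\},\qquad\omega_2=b/\beta-\omega_1,\qquad\omega_3=a/s-\omega_1 .$$
If $s=0$, put $\omega_1=\omega_3=0$ and $\omega_2=b/\beta$. In both cases,
$$\beta(\omega_1+\omega_2)=b,\qquad s(\omega_1+\omega_3)\le a,\qquad s^2(\omega_1+\omega_3)=as,\qquad\beta s\,\omega_1=m. \tag{23}$$
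Use one control coordinate $u_l\in[-1,1]$ for each $\omega_l>0$, and read $u_l=0$ for the others. There are at most two such coordinates. Give the controls the $\ell_1$ norm, and let $x_0=0$ and
$$f=-cx+\beta(u_1+u_2),\qquad\phi=\frac q2x^2+sx(u_1+u_3)+\sum_{\omega_l>0}\frac{u_l^2}{2\omega_l},\qquad\psi=\frac g2x^2 .$$
The Hamiltonian has the unique minimizer $h=-\operatorname{sat}S(x,\lambda)$, where
$$S(x,\lambda)=\big(\omega_1(\beta\lambda+sx),\ \omega_2\beta\lambda,\ \omega_3sx\big).$$
By (23), Assumptions 1–4 hold with $X=\Lambda=\Lambda^+=\mathbb R$. The costate solves $-\dot\lambda=-c\lambda+qx+s(u_1+u_3)$ with $\lambda(T)=gx(T)$. Hence $Lu=S(x,\lambda)$ is linear and order preserving, and $\operatorname{MSA}(u)=-\operatorname{sat}(Lu)$. For balanced constants there is a single coordinate and $L=K$, so this problem also proves (i).

Let $t_0=T-T_*\ge0$. Apply Lemma 2(ii) to $F_*$ with $\gamma_1=\gamma_2=m-c$. Set $w=S(\xi,\nu)$ on $[t_0,T]$ and $w=0$ before $t_0$, scaling $(\xi,\nu)$ so that $w\le1$. By (23), on $[t_0,T]$,
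$$\beta(w_1+w_2)=m\xi+b\beta\nu,\qquad s(w_1+w_3)=as\,\xi+m\nu .$$
Thus $(\xi,\nu)$ are the state and costate of $w$ on $[t_0,T]$. It follows that $Lw=w$ there and $Lw\ge0$ elsewhere. Also $w\ne0$ on an interval starting at $t_0$, because $\nu(t_0)>0$. Now (22) with $r=1$ proves (ii).

(iii) In the costs of (ii), replace $q,s,g$ by $-q,-s,-g$. The assumptions hold with the same constants. The costate changes sign, so $\operatorname{MSA}(u)=\operatorname{sat}(Lu)$ with $L$ as before. In particular, $u=0$ satisfies PMP.

For the pair $(x,\lambda)$ that defines $Lu$, integration by parts gives
$$\int_0^T\beta\lambda(u_1+u_2)\,dt=gx(T)^2+\int_0^T\big[qx^2+sx(u_1+u_3)\big]dt .$$
The new cost can therefore be written as
$$J[u]=\sum_{\omega_l>0}\frac1{2\omega_l}\int_0^Tu_l\,\big(u_l-(Lu)_l\big)\,dt .$$
Hence $J[w]=0=J[0]$ for the control $w$ constructed in (ii).

If $T>T_*$, then $t_0>0$. On $[0,t_0)$, the pair that defines $Lw$ is $x=0$ and $\lambda=e^{-c(t_0-t)}\nu(t_0)>0$. So $\operatorname{sat}(Lw)\ne0=w$ on that interval. Thus $w$ violates PMP and is not optimal. The control $0$ has the same cost, so it is not optimal either. ∎
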